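# Tight Bounds on Diagnostic Error in Homogeneous Noisy-OR Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diagnosis of $n$ independently failing components from $m=Rn$ noisy-OR probes chosen in advance. The fault probability and noise parameters are fixed and common to all components and probes. We prove that every network has bit error rate $\Omega((1+R)^{-\nu}e^{-ER})$, with explicit $E>0$ and $\nu\in\{0,\frac12\}$. This order is attained whenever $R\le n^{1/15}$, using three rounds of belief propagation. Consequently, diagnosing all components correctly with a fixed probability in $(0,1)$ takes $\frac nE(\ln n-\nu\ln\ln n)+O(n)$ probes. The closest earlier result gives the leading term, for noise acting on the probe output alone. If the best probe length $k$ is unique and satisfies a non-lattice condition, we also find the sharp constant in the error bound and the limiting probability of error-free diagnosis. Both are attained when $k$ divides $n$ and $kR$ is an integer.

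## 1 Introduction

A distributed system can be monitored by sending test transactions, or *probes*, each of which depends on several components. Probes consume resources and their outcomes are unreliable. It is therefore important to know how small the diagnostic error can be made with a given number of them.

Rish [12] models this problem by a bipartite Bayesian network and proves a lower bound on the bit error rate (BER). That bound becomes vacuous once the rate $R=m/n$ exceeds a constant. The same paper asks whether vanishing error is possible at a finite rate, and why short probes do better in its experiments.

Most later progress concerns group testing, where noisy-OR inhibition is called dilution [3]. Sharp thresholds for certain designs are known when the number of faults is sublinear in $n$ [5, 7]. For a constant fault probability, which is our setting, Aldridge [1] used a correlation inequality to show that individual testing is optimal for noiseless exact recovery. The closest work is by Hintze, Krieg, Scheftelowitsch and Zhu [11]. For an OR followed by a binary channel, they show that exact recovery takes $(1+o(1))\,n\ln n/E$ non-adaptive tests. They leave open the number needed for approximate recovery.

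We determine the optimal BER up to a constant factor, for $R\le n^{1/15}$, in a model containing both homogeneous noisy-OR and the model of [11]. Under an additional condition, stated in Section 3, our lower bound has the best possible constant as $R\to\infty$. We then locate the threshold for exact recovery within $O(n)$ probes. This reveals a term of order $n\ln\ln n$, which is new in the model of [11] as well.

Several ideas come from earlier work. Averaging a correlation inequality over the components follows [1]. From [11] we take the use of an oracle, its imitation by preliminary estimates, and the removal of high-degree components. Square-root corrections to Chernoff bounds go back to Bahadur and Rao [4], and were applied to community detection by Zhou and Li [14]. The main new step is a structural result: either a component has a much larger error than the optimum, or nearly all its probes have optimal length and meet only in that component.

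## 2 Background

The states $X_1,\dots,X_n\in\{0,1\}$ are independent, and $1$ denotes a fault. Probe $j$ has a nonempty set of parents, whose size $k_j$ is its *length*. The outcomes $T_j\in\{0,1\}$ are independent given the states. A network is *$(k,c)$-regular* if all probes have length $k$ and every component belongs to $c$ probes. A diagnosis $\hat X$ has
$$\mathrm{BER}=\frac1n\sum_iP(\hat X_i\ne X_i).$$

Theorem 1 of [12] states that $\mathrm{BER}\ge1-p_{\max}(\alpha_0+\alpha_1)^c$. Here $c$ is the largest component degree, $p_{\max}$ is the largest prior probability of a component's state, and $\alpha_t$ is the largest conditional probability of outcome $t$. We first record an elementary improvement in the same generality.

**Proposition 1.** *In every bipartite network with binary variables,*
$$\mathrm{BER}\ge(1-p_{\max})(2-\alpha_0-\alpha_1)^c\ge1-p_{\max}(\alpha_0+\alpha_1)^c.$$

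*Proof.* Put $z=\alpha_0+\alpha_1-1\in[0,1]$ and reveal all states except $X_i$. The two possible laws $P,P'$ of any probe of $i$ satisfy $\sum_t\min(P(t),P'(t))\ge1-z$. A minimum of products is at least the product of the minima, which gives the first inequality. The second follows from convexity and $p_{\max}\ge\frac12$, which give $(1-p_{\max})(1-z)^c+p_{\max}(1+z)^c\ge1$. □

From now on $P(X_i=1)=p\in(0,1)$, and a probe with $r$ faulty parents has outcome law $P_r$, where
$$P_r(0)=b+(a-b)q^r,\qquad 0\le b<a\le1,\quad 0\le q<1. \tag{1}$$
We use $0^0=1$ and exclude the noiseless case $(a,b,q)=(1,0,0)$. Noisy-OR is the case $b=0$, $a=q_{leak}$. The model of [11] is the case $q=0$, $0<b<a<1$. Put
$$\theta=(a-b)(1-q)\in(0,1),\qquad\lambda=1-p(1-q)\in(0,1).$$

Equivalently, each link is independently *active* with probability $1-q$. A probe has law $P_\infty$, where $P_\infty(0)=b$, if it has an active link to a faulty parent. Otherwise it has law $P_0$. In particular,
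$$P_{r+1}=qP_r+(1-q)P_\infty, \tag{2}$$
so an extra faulty parent can be simulated by passing the outcome through a fixed channel.

We use the following standard results.

* **Harris's inequality** [10]. Nondecreasing functions of independent bits have nonnegative covariance.
* **Berry–Esseen theorem.** Suppose independent summands lie within $C$ of their means and their sum has variance $V>0$. Then its distribution function is within $O(C/\sqrt V)$ of the corresponding normal one.
* **Local limit theorem** [13]. Let $S$ be a sum of $N$ i.i.d. variables with mean $0$ and variance $\sigma^2$, not supported on an arithmetic progression. For each bounded interval $J$, uniformly in $z$, we have $\sigma\sqrt{2\pi N}\,P(S\in z+J)=|J|e^{-z^2/(2\sigma^2N)}+o(1)$.

For the next two results, each event $A_i$ is independent of the family of events outside a neighborhood $\mathcal N_i\ni i$.

* **Poisson approximation** [2]. The probability that no $A_i$ occurs differs from $\exp(-\sum_iP(A_i))$ by at most $\sum_i\sum_{i'\in\mathcal N_i}P(A_i)P(A_{i'})+\sum_i\sum_{i'\in\mathcal N_i\setminus\{i\}}P(A_i\cap A_{i'})$.
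* **Local lemma** [8]. If there are $n$ events, $|\mathcal N_i|\le\Delta$, and $P(A_i)\le z(1-z)^\Delta$ for some $z\in[0,1)$, then none occurs with probability at least $(1-z)^n$.

## 3 Oracle-Aided Diagnosis

Fix a component $i$ with probes $1,\dots,d$, and let an oracle reveal all other states. Let $r_j$ count the faulty parents of probe $j$ other than $i$. The smallest possible error probability is then $\beta_i=\mathbb Ef(r_1,\dots,r_d)$, where
$$f(r_1,\dots,r_d)=\sum_{\mathbf t}\min\Big\{(1-p)\prod_jP_{r_j}(t_j),\ p\prod_jP_{r_j+1}(t_j)\Big\}.$$
Every diagnosis has $P(\hat X_i\ne X_i)\ge\beta_i$. We write $\beta_i^-\le\beta_i$ for the probability that the wrong value of $X_i$ is strictly more probable, given the oracle's information and the outcomes.

The function $f$ is symmetric. It is nondecreasing by (2), because degrading an observation cannot reduce the Bayes error. Since $\sum_t\min(P_r(t),P_{r+1}(t))=1-\theta q^r$, we also have
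$$f(r_1,\dots,r_d)\ge f(r_1,\dots,r_{d-1})(1-\theta q^{r_d}). \tag{3}$$
The *load* of $i$ is $x_i=\sum_{j\ni i}1/k_j$. The average load is $R=m/n$.

### 3.1 The Error Exponent

Let $\ell(r,t)=\ln(P_{r+1}(t)/P_r(t))$. By (1), its finite values are bounded in absolute value by a constant $B$ independent of $r$. For $s\in[0,1]$ define
$$\rho_s(r)=\sum_tP_r(t)^{1-s}P_{r+1}(t)^s,\qquad\phi_k(s)=\mathbb E\rho_s(r),\quad r\sim\mathrm{Bin}(k-1,p).$$
The sum is restricted to outcomes for which both probabilities are positive. We have
$$1-\theta q^r\le\rho_s(r)\le1,\qquad\rho_s(r+1)\ge q\rho_s(r)+1-q. \tag{4}$$
For $0<s<1$, the last inequality follows from (2) and concavity of the weighted geometric mean. It extends to the endpoints by continuity. Thus $\rho_s$ is nondecreasing, and $\rho_s(1)>\rho_s(0)$ unless $\rho_s\equiv1$.

The function $\phi_k$ is a positive combination of exponentials $e^{s\ell}$, not all constant. It is therefore strictly convex and has a unique minimizer $s_k\in[0,1]$. Set
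$$E_k=-k\ln\phi_k(s_k),\qquad\nu_k=\begin{cases}1/2,&0<s_k<1,\\0,&s_k\in\{0,1\}.\end{cases}$$
By (4) and $\rho_{1/2}(0)<1$,
$$0<E_k\le-k\ln(1-\theta\lambda^{k-1})\longrightarrow0\quad(k\to\infty). \tag{5}$$

Fix a nonempty set $\mathcal K$ of *admissible* lengths, for example all positive integers. Let $E=\max_{k\in\mathcal K}E_k$, and call the finitely many maximizers *optimal*. Let $\nu$ be the largest $\nu_k$ among them, and put
$$F(x)=(1+x)^{-\nu}e^{-Ex}.$$
This function is decreasing and convex. If both outcomes are possible for every $r$, then $\phi_k(0)=\phi_k(1)=1$, so $\nu=\frac12$. Implicit constants below may depend on $p,a,b,q,\mathcal K$, but not on the network.

### 3.2 Change of Measure

Let $M(s)=\mathbb E\prod_j\rho_s(r_j)$. Let $\mathbb E_s$ denote expectation under the tilted law
$$M(s)^{-1}P(\mathbf r)\prod_jP_{r_j}(t_j)^{1-s}P_{r_j+1}(t_j)^s,$$
restricted to configurations in which every $\ell_j=\ell(r_j,t_j)$ is finite. Put $y_0=\ln\frac p{1-p}$ and $g_s(y)=\min(e^{-sy},e^{(1-s)y})$. Factoring the weighted geometric mean out of each minimum in $f$ gives
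$$\beta_i=p^s(1-p)^{1-s}M(s)\ \mathbb E_s\,g_s\Big(y_0+\sum_j\ell_j\Big). \tag{6}$$
This identity holds for any joint law of $\mathbf r$. It holds for $\beta_i^-$ if $g_s$ is replaced by $g_s^-(y)=g_s(y)\mathbf 1\{y\ne0\}$.

Let $L_k$ be the variable $\ell_j$ for a single probe of length $k$, tilted at $s_k$. Its mean is $\mu_k=(\ln\phi_k)'(s_k)$, and we write $\sigma_k^2$ for its variance. Call $k$ *smooth* if $s_k\in\{0,1\}$ or if $L_k$ is not supported on an arithmetic progression. For smooth $k$ define
$$\gamma_k=\begin{cases}\big(s_k(1-s_k)\sigma_k\sqrt{2\pi k}\big)^{-1},&0<s_k<1,\\1,&s_k\in\{0,1\},\ \mu_k\ne0,\\1/2,&s_k\in\{0,1\},\ \mu_k=0,\end{cases}\qquad\kappa_k=p^{s_k}(1-p)^{1-s_k}\gamma_k.$$
Only our statements about sharp constants need the following condition.

> **(U)** There is exactly one optimal length $k_*$, and it is smooth.

For noisy-OR with $0<q<1$ and $a<1$, this condition holds for almost all parameters at which length $1$ is not optimal. Indeed, $(\ell(0,1)-\ln q)/(\ell(1,1)-\ln q)$ is analytic and nonconstant in $a$. When it is irrational, every $k\ge2$ is smooth. Also, $E_k$ is analytic in $p$ and tends to $kE_1$ as $p\to0$, so two lengths tie for only countably many $p$.

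**Lemma 2.** *Fix a finite set of lengths having the same $s_k=s$. Let $S$ be a sum of $N$ independent variables, each distributed as one of the corresponding $L_k$. For $g\in\{g_s,g_s^-\}$, uniformly in $|y|\le N^{1/4}$ as $N\to\infty$,*
$$\mathbb Eg(S+y)=\Theta(N^{-\nu_k}).$$
*If the set consists of one smooth length $k$, the expectation is $(\gamma_k+o(1))(N/k)^{-\nu_k}$.*

*Proof.* Suppose $0<s<1$. Each $L_k$ has mean zero and is not identically zero, so $\operatorname{Var}S=\Theta(N)$. Take a large constant $C$. By Berry–Esseen, every interval of length $C$ contains $S+y$ with probability $O(N^{-1/2})$, and $(0,C]$ contains it with probability $\Omega(N^{-1/2})$. Since $g$ decays exponentially in both directions, the first claim follows. The second follows from the local limit theorem and $\int g=1/(s(1-s))$, with the same interval bound controlling the tails.

Suppose $s=1$; the case $s=0$ is symmetric. Now $g=1$ on the negative axis and $g\le1$ everywhere. Each summand has either negative mean, or zero mean and positive variance. If at least half have negative mean, Chebyshev's inequality gives $P(S+y<0)\to1$. Otherwise Berry–Esseen gives $P(S+y<0)\ge\frac12-o(1)$. If all means vanish, this probability tends to $\frac12$. The nonnegative axis then contributes $o(1)$, because $P(0\le S+y\le N^{1/4})\to0$ and $g(z)\le e^{-z}$. □

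## 4 Lower Bound on Diagnostic Error

Harris's inequality gives
$$M(s)\ge\prod_j\phi_{k_j}(s)\ge e^{-Ex_i}\qquad\text{for every }s. \tag{7}$$
This does not yet bound $\beta_i$. When probes overlap, the summands in (6) are dependent, and their sum need not put much mass near zero. We first limit what overlaps can gain. The comparison (8) below is a variant of the supermodular ordering of associated variables [6].

**Lemma 3.** *Suppose the $d$ probes of $i$ have lengths at most $K$, and partition them into blocks. Let $\beta_i^\perp$ be the value of $\mathbb Ef$ when each block computes its counts from its own independent copy of the other states. Then $\beta_i\ge(d+1)^{-2K}\beta_i^\perp$.*

*Proof.* Let $Z_l=|\{j:r_j\ge l\}|$ for $1\le l\le K$, and let $Z^\perp$ be the corresponding vector for independent blocks. Since $f$ is symmetric and nondecreasing, $f=h(Z)$ for a function $h$ that is nondecreasing on the possible count vectors. For such a vector $v$, put
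$$\Phi_v(z)=\prod_{l=1}^K(z_l-v_l+1)_+.$$
On count vectors, $\mathbf 1\{z=v\}\le\Phi_v(z)\le(d+1)^K\mathbf 1\{z\ge v\}$. The factors are nonnegative, nondecreasing and convex. Hence, for vectors $u,u'\ge0$,
$$\Phi_v(z+u+u')-\Phi_v(z+u)-\Phi_v(z+u')+\Phi_v(z)\ge0.$$

Pass from $Z$ to $Z^\perp$ by giving one block a fresh copy of one state at a time. Conditional on all other bits, each step decreases the expectation of $\Phi_v$ by $p(1-p)$ times a difference of the displayed form. Here $u$ and $u'$ are the effects of that state on the chosen block and on the remaining blocks. Therefore
$$\mathbb E\Phi_v(Z^\perp)\le\mathbb E\Phi_v(Z). \tag{8}$$
It follows that
$$h(v)P(Z^\perp=v)\le(d+1)^Kh(v)P(Z\ge v)\le(d+1)^K\beta_i.$$
Sum over the at most $(d+1)^K$ values of $v$. □

Lemma 3 loses too much to give the right prefactor directly. We use it to identify the structure of nearly optimal neighborhoods, and then evaluate their error separately.

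**Lemma 4.** *There is a constant $\kappa>0$, equal to $\kappa_{k_*}$ under (U), with the following property. Let $i$ have sufficiently large load $x$, and let its probes have admissible lengths at most $2\ln^2x$. Then at least one of the following holds.*

*(A) $\beta_i\ge\exp(-Ex+\ln^2x)$.*

*(B) All but $O(\ln^8x)$ probes of $i$ belong to a set $G_i$ whose members have optimal lengths with a common $s_k=s$. No member of $G_i$ shares a parent other than $i$ with another probe of $i$. Moreover, $\beta_i^-\ge(\kappa-o(1))F(x)$, uniformly as $x\to\infty$.*

*Proof.* Put $K=\lfloor2\ln^2x\rfloor$, so $d\le Kx$. Among the probes of optimal length, choose a maximal family of disjoint pairs such that each pair shares a parent other than $i$. These pairs and the remaining single probes are our blocks. For a block $\Gamma$ write
$$x_\Gamma=\sum_{j\in\Gamma}1/k_j,\qquad M_\Gamma(t)=\mathbb E\prod_{j\in\Gamma}\rho_t(r_j)\ge e^{-Ex_\Gamma}.$$
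Let $t_0$ minimize $\prod_\Gamma M_\Gamma(t)$ on $[0,1]$. Among the $s_k$ of optimal lengths, let $s$ be one closest to $t_0$. Call a probe *good* if it is unpaired and has an optimal length $k$ with $s_k=s$.

We claim that there is a constant $\delta>0$ such that every block other than a good probe satisfies
$$M_\Gamma(t_0)\ge e^{-(E-\delta)x_\Gamma}. \tag{9}$$
For a probe of nonoptimal length, this follows from (5). For an optimal length with $s_k\ne s$, it follows from $|t_0-s_k|\ge|s-s_k|/2$ and uniqueness of the minimizer.

For a pair with lengths $k,k'$, condition on a shared parent and apply Harris's inequality to the other parents. This gives
$$M_\Gamma(t)\ge\phi_k(t)\phi_{k'}(t)+p(1-p)^{k+k'-3}\big(\rho_t(1)-\rho_t(0)\big)^2.$$
By (4), either the last term is positive or the right side equals $1$. In both cases the right side exceeds $e^{-Ex_\Gamma}$. It is continuous in $t$, and there are finitely many optimal lengths. Compactness therefore proves (9).

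Next apply (6) at $t_0$ to the independent blocks. The sum $\sum_j\ell_j$ consists of at most $d$ independent terms, each bounded by $2B$. It lies within a constant of its mean $\mu$ with probability $\Omega((d+1)^{-1/2})$. This follows from Berry–Esseen when the variance exceeds a large constant, and from Chebyshev's inequality otherwise.

By the choice of $t_0$, either $\mu=0$, or $t_0=1$ and $\mu\le0$, or $t_0=0$ and $\mu\ge0$. In each case $g_{t_0}(\mu)=1$. Since $\ln g_{t_0}$ is $1$-Lipschitz,
$$\beta_i^\perp=\Omega\Big((d+1)^{-1/2}\prod_\Gamma M_\Gamma(t_0)\Big).$$
Let $w$ be the load of the probes that are not good. Lemma 3 and (9) give
$$\beta_i\ge\exp\big(-Ex+\delta w-O(\ln^3x)\big).$$
If $w\ge\ln^4x$, this proves (A).

Otherwise at most $Kw$ probes are not good, and together they have at most $K^2w=O(\ln^8x)$ parents. By maximality of the pairing, each parent other than $i$ belongs to at most one good probe. Let $G_i$ consist of the good probes that avoid all these parents other than $i$. This set has the structure claimed in (B).

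Finally, apply (6) at $s$ to the original network. Under the tilted law, the $\ell_j$ with $j\in G_i$ are independent copies of the corresponding $L_k$, and are independent of the remaining summands. The remaining summands, together with $y_0$, have total absolute value $O(\ln^8x)$. Condition on them and apply Lemma 2 with $N=|G_i|=\Theta(x)$. Under (U) we have $N=(1+o(1))k_*x$. Together with (7), this gives the bound on $\beta_i^-$. □

**Theorem 5.** *In model (1) there is a constant $\kappa_0>0$ such that, for all $n$ and $m$, every network with admissible probe lengths and every diagnosis satisfy*
$$\mathrm{BER}\ge\kappa_0(1+R)^{-\nu}e^{-ER},\qquad R=m/n. \tag{10}$$
*Under (U), uniformly in $n$ and in the network as $R\to\infty$,*
$$\mathrm{BER}\ge(\kappa_{k_*}-o(1))\,R^{-\nu}e^{-ER}. \tag{11}$$

*Proof.* By (3), Harris's inequality and (5), a component of load $x$ satisfies
$$\beta_i\ge\min(p,1-p)\prod_j(1-\theta\lambda^{k_j-1})\ge\min(p,1-p)e^{-O(x)}. \tag{12}$$
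For large $x$, delete its probes longer than $\ln^2x$, and let $\beta_i'$ be the resulting error. The same inequalities give
$$\beta_i\ge\beta_i'\Big(1-x\max_{k>\ln^2x}k\lambda^{k-1}\Big)=(1-o(1))\beta_i'.$$
If the remaining load is below $x/2$, add probes of optimal length with fresh parents until the load lies in $[x/2,x]$. This can only decrease the error. Lemma 4 now applies, and $F$ is decreasing. Using (12) for bounded loads, we obtain
$$\beta_i\ge\kappa_0F(x_i)\ \text{ always},\qquad\beta_i\ge(\kappa-o(1))F(x_i)\ \text{ as }x_i\to\infty. \tag{13}$$
The first bound and Jensen's inequality prove (10).

For (11), fix $\varepsilon\in(0,\kappa)$ and choose $x_0$ such that $\beta_i\ge(\kappa-\varepsilon)F(x_i)$ whenever $x_i\ge x_0$. For large $R$, every component satisfies
$$\beta_i\ge(\kappa-\varepsilon)\big[F(R)+F'(R)(x_i-R)\big].$$
For $x_i\ge x_0$ this follows from convexity. For $x_i<x_0$ the right side tends to zero, while (12) bounds the left side away from zero. Averaging over $i$ removes the linear term. □

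Thus no finite rate permits vanishing error in model (1), which answers the question in [12] for this model.

Taking $\mathcal K=\{k\}$ gives a bound with exponent $E_k$ for the regular networks of [12, Corollary 2]. The next section shows that this exponent is attained, and by (5) it decays exponentially for long probes. For example, take $p=0.5$, $q=0.1$, $a=1$, $b=0$, one of the experimental settings in [12]. Then $E_2\ge-2\ln\phi_2(1)>1.19$, whereas (5) gives $E_4<0.65$ and $E_{10}<0.042$. This is a high-rate counterpart of the advantage of short probes observed there.

## 5 Matching Bounds for Belief Propagation

We initialize the component messages of belief propagation (BP) with the prior and update all messages in parallel. Each round includes one update of the probe-to-component messages. If the radius-$6$ neighborhood of $i$ is a tree, three rounds compute the exact posterior of $X_i$ given the probes within distance $5$. Choosing the more probable value is then at least as accurate as any other rule using those probes.

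**Theorem 6.** *Fix $k$ in model (1). Let $c\to\infty$, put $R=c/k$, and let $n>(k+c)^{14}$ be divisible by $k$. There is a $(k,c)$-regular network in which three rounds of BP misdiagnose each component with probability $O(R^{-\nu_k}e^{-E_kR})$. If $k$ is smooth, this probability is*
$$(\kappa_k+o(1))R^{-\nu_k}e^{-E_kR}.$$
*In particular, the constant in (11) cannot be improved.*

*Proof.* Suppose the probes of $i$ meet only in $i$. Then (6) and Lemma 2 give the stated estimates for $\beta_i$. This settles $k=1$, where BP coincides with the oracle rule. Assume $k\ge2$ and put $h=E_k/k$. We construct a network in which the BP error exceeds $\beta_i$ by at most $e^{-(h+\Omega(1))c}$.

*The network.* We use a switching argument in the manner of Erdős and Sachs [9]. Regular networks exist, since we can take disjoint complete bipartite graphs. Choose one with the largest girth $g$ and, subject to that, the fewest $g$-cycles.

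Suppose $g\le12$, and let $vj$ be an edge of a $g$-cycle, with $v$ a component. Since $n>(k+c)^{14}$, some component $v'$ is at distance more than $14$ from $v$. Take an edge $v'j'$ and replace $vj,v'j'$ by $vj',v'j$. A new cycle either contains an old path between the two removed edges, and has length at least $14$, or joins two old cycles, and has length at least $2g$. This contradicts the choice of network. Hence the girth is at least $14$, and all radius-$6$ neighborhoods are trees.

*A refinement step.* Root the tree at $i$. Consider a component $v$ with $c'\in\{c-1,c\}$ probes directly below it. Suppose the other parents of these probes have been estimated from their own subtrees, by a common rule with error at most $\delta$ conditional on either state. Let $\hat r_j$ be the estimated counts.

Let $\hat\ell_j$ be $\ell(\hat r_j,T_j)$ clipped to $[-\Lambda,\Lambda]$, where $\Lambda\ge B$, and assign $0$ to an undefined ratio. Declare $v$ faulty if $y_0+\sum_j\hat\ell_j>0$. Call $j$ *clean* if $\hat r_j=r_j$ and $\ell(r_j,T_j)$ is finite.

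Given $X_v$, the triples $(r_j,\hat r_j,T_j)$ are i.i.d. Fix $t\in(0,1)$ and put $\tau=\min(t,1-t)$. Give probe $j$ the weight $e^{t\hat\ell_j}$ if $X_v=0$, and $e^{-(1-t)\hat\ell_j}$ if $X_v=1$. The clean event contributes at most $\phi_k(t)$ to the expected weight. Its complement contributes at most
$$\eta=k\delta e^{(1-\tau)\Lambda}+e^{-\tau\Lambda}.$$
The first term covers a wrong count. The second covers an infinite ratio with a correct count, which always points to the true state. Markov's inequality for the product of the weights now gives
$$P(\text{error}\mid X_v)\le e^{|y_0|}(\phi_k(t)+\eta)^{c'}, \tag{14}$$
$$P(\text{error, some probe not clean}\mid X_v)\le e^{|y_0|}c'\eta\,(\phi_k(t)+\eta)^{c'-1}. \tag{15}$$

*Three rounds.* For a component $v$ at depth $4$, the $c-1$ probes below it are i.i.d. given $X_v$. Each returns $0$ with probability $b+(a-b)q^{X_v}\lambda^{k-1}$. The two possible values differ, so thresholding the number of zeros has conditional error $e^{-\Omega(c)}$.

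At depth $2$, refine with $\Lambda=\sqrt c$. Then $\eta\to0$ for every fixed $t\in(0,1)$. Taking $t$ arbitrarily close to $s_k$ in (14) shows that the conditional error is at most $e^{-hc+o(c)}$.

At the root, refine with $\Lambda=hc$, so that $\eta\le e^{-\tau hc+o(c)}$. Choose $t\in(0,1)$ with
$$\ln\phi_k(t)<-(1-\tau)h. \tag{16}$$
If $s_k$ is interior, $t=s_k$ works. Otherwise $t=\frac12$ works, since $\ln\phi_k$ equals $-h$ at one endpoint, is at most $0$ at the other, and is strictly convex. Strict convexity holds for $k\ge2$ because $r=0$ and $r=1$ together give at least two finite values of $\ell$.

If all probes are clean, the decision at the root is the oracle's decision. By (15) and (16), all other errors have total probability at most $e^{-(h+\Omega(1))c}$. The BP error lies between $\beta_i$ and the error of this rule. □

**Corollary 7.** *In model (1) with all lengths admissible, the smallest BER achievable with $m=Rn$ probes is $\Theta(F(R))$, uniformly for $R\le n^{1/15}$. For sufficiently small $\varepsilon$ and $n\ge\ln^{16}(1/\varepsilon)$, the smallest number of probes achieving $\mathrm{BER}\le\varepsilon$ is*
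$$\frac nE\Big(\ln\frac1\varepsilon-\nu\ln\ln\frac1\varepsilon\Big)+O(n).$$

*Proof.* The lower bound is (10), and the upper bound is trivial for bounded $R$. For large $R$, choose an optimal $k$ with $\nu_k=\nu$. Apply Theorem 6 to $k\lfloor n/k\rfloor$ components with $c=\lfloor kR\rfloor-1$. At least $n/k$ probes remain, so each leftover component can be probed individually $\lfloor n/k^2\rfloor$ times. By (6), its error is $e^{-\Omega(n)}=O(F(R))$. Inverting $F$ gives the second statement. □

## 6 Error-Free Diagnosis

Let $Q(n,m)$ be the largest probability of diagnosing all $n$ components correctly, over all networks with $m$ probes and all diagnosis rules.

**Theorem 8.** *Consider model (1) with all lengths admissible, and put $R_n=(\ln n-\nu\ln\ln n)/E$. For every fixed $\delta\in(0,1)$, the smallest $m$ with $Q(n,m)\ge1-\delta$ is*
$$nR_n+O_\delta(n).$$
*If (U) holds, then along any sequence with $n\to\infty$, $R=R_n+O(1)$, $k_*\mid n$ and $k_*R\in\mathbb Z$,*
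$$Q(n,m)=\exp\big(-\kappa_{k_*}nR^{-\nu}e^{-ER}\big)+o(1).$$

*Proof.* For bounded $z$ we have $nF(R_n+z)=(1+o(1))E^\nu e^{-Ez}$. Corollary 7 and a union bound show that $nR_n+O_\delta(n)$ probes suffice.

Under the additional assumptions, use the network of Theorem 6. Each BP error has probability $(\kappa_{k_*}+o(1))F(R)=O(1/n)$ and is determined by a radius-$6$ neighborhood. The dependency neighborhoods therefore have size $(\ln n)^{O(1)}$. The local lemma gives $Q\ge\exp(-\kappa_{k_*}nF(R))-o(1)$.

Since $Q$ is nondecreasing in $m$, it remains to prove that, for $R=R_n+O(1)$,
$$Q(n,m)\le\exp(-\kappa nF(R))+o(1), \tag{17}$$
with $\kappa$ from Lemma 4. Fix any network.

*Reduction.* Call a probe *long* if its length exceeds $\ln^2R$, and *short* otherwise. Set a component $i$ aside if it belongs to more than $R^4$ short probes, or if $\sum_{\text{long }j\ni i}\lambda^{k_j-1}>R^{-11}$. For large $n$, the number set aside is at most
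$$mR^{-4}\ln^2R+mR^{11}\max_{k>\ln^2R}k\lambda^{k-1}\le n/R^2.$$
Reveal their states and delete them from the short probes, dropping any probe that becomes empty. By (2), the original outcomes can be simulated from the new observations. Also reveal which links of the long probes are active. These changes cannot reduce the optimal success probability.

From now on $x_i$, $\beta_i$ and $\beta_i^-$ refer to the reduced network of short probes. In particular, $\sum_ix_i\le m$. Let $A_i$ be the event that the oracle rule errs at $i$, with ties broken deterministically. Let $A_i^-\subseteq A_i$ be the event of a strict error. These events have dependency neighborhoods of size at most $(1+R^4\ln^2R)^2\le R^9$.

Let $U_i$ be the event that every long probe of $i$ has an active link to another faulty parent. Harris's inequality, applied to the nondecreasing function $f$ and the nonincreasing function $\sum_{\text{long }j\ni i}q^{r_j}$, gives
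$$P(A_i\setminus U_i)\le R^{-11}\beta_i. \tag{18}$$
On $A_i\cap U_i$, flipping coordinate $i$ of the true state does not decrease its posterior probability. On $A_i^-\cap U_i$, the flip strictly increases it.

*Case 1: $\sum_i\beta_i\ge R^{10}$.* The number of events $A_i$ that occur has variance at most $R^9\sum_i\beta_i$. By Chebyshev's inequality, and Markov's inequality with (18), at least $R^{10}/4$ of the events $A_i\cap U_i$ occur with probability $1-o(1)$. The true state then has posterior probability at most $4R^{-10}$. Every rule therefore succeeds with probability at most $4R^{-10}+o(1)$.

*Case 2: $\sum_i\beta_i<R^{10}$.* Let $J$ be the set of remaining components with $\beta_i\le R^{12}/n$. Then $|J|\ge n-2n/R^2$, so the average load in $J$ is at most $R+O(1/R)$. Jensen's inequality gives $\sum_{i\in J}F(x_i)\ge(1-o(1))nF(R)$.

Let $I=\{i\in J:x_i\le R+\ln R\}$. The components in $J\setminus I$ contribute at most $R^{-E}nF(R)$ to this sum. By (13), every $i\in J$ has $x_i\ge R-O(\ln R)$. For $i\in I$, Lemma 4 therefore applies, and alternative (A) contradicts $\beta_i\le R^{12}/n$. Thus (B) holds throughout $I$, and
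$$\sum_{i\in I}P(A_i^-)\ge(\kappa-o(1))nF(R). \tag{19}$$

We next bound $P(A_i\cap A_{i'})$ for distinct $i,i'\in I$. At most one probe in $G_i$ contains $i'$. Remove it, and do the same for $G_{i'}$ and $i$. The two sets of probes are now disjoint.

On $A_i$ all the ratios $\ell_j$ of $i$ are almost surely finite, since an infinite ratio identifies $X_i$. Hence $A_i$ implies that the ratios in $G_i$ are finite and satisfy
$$(1-2X_i)\sum_{j\in G_i}\ell_j\ge-O(\ln^8R).$$
Condition on all states, and apply the exponential Markov inequality with parameter $s$ if $X_i=0$ and $1-s$ if $X_i=1$. This event has conditional probability at most $e^{O(\ln^8R)}W_i$, where $W_i=\prod_{j\in G_i}\rho_s(r_j)$. The events for $i$ and $i'$ involve different probes and are conditionally independent. By Cauchy–Schwarz,
$$P(A_i\cap A_{i'})\le e^{O(\ln^8R)}\big(\mathbb EW_i^2\ \mathbb EW_{i'}^2\big)^{1/2}.$$

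For each optimal $k$ we have $0<\rho_{s_k}\le1$ and $\phi_k(s_k)<1$. Hence there is a constant $\zeta>0$ such that $\mathbb E\rho_{s_k}(r)^2\le e^{-(E+\zeta)/k}$ for all optimal $k$, where $r\sim\mathrm{Bin}(k-1,p)$. The counts in $G_i$ are independent, and its load is $R-O(\ln^8R)$. Therefore
$$P(A_i\cap A_{i'})\le e^{-(E+\zeta)R+O(\ln^8R)}=n^{-1-\Omega(1)}.$$

Apply Poisson approximation to the events $A_i^-$, $i\in I$. Its error is at most
$$nR^9\big(R^{24}n^{-2}+n^{-1-\Omega(1)}\big)=o(1).$$
By (19), the probability that none occurs is at most $\exp(-\kappa nF(R))+o(1)$. By (18), the probability that some $A_i\setminus U_i$ occurs is at most $1/R$. The maximum a posteriori diagnosis is optimal, and it fails whenever some $A_i^-\cap U_i$ occurs. This proves (17). □

In the model of [11] we have $\phi_k(s)=1-(1-p)^{k-1}(1-\rho_s(0))$ and $\nu=\frac12$. Their threshold is exactly $n\ln n/E$. Theorem 8 shows that the required number of probes lies below it by $n\ln\ln n/(2E)+O(n)$.

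## 7 Conclusions

For homogeneous noisy-OR probes chosen in advance, the optimal bit error rate has order $(1+R)^{-\nu}e^{-ER}$ throughout $R\le n^{1/15}$. Under (U), at large rates with $k_*R$ integral and for sufficiently large $n$ divisible by $k_*$, three rounds of BP on a regular network come within a factor $1+o(1)$ of the best network and diagnosis rule. The same analysis determines the cost of error-free diagnosis to within $O(n)$ probes.

We have not determined the sharp constant when (U) fails, or at rates between consecutive multiples of $1/k_*$. The lower bounds remain valid when the system topology restricts the available probes, but the matching constructions assume that parents can be chosen freely. Tight bounds under such restrictions, and for unequal priors or link probabilities, remain open.
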